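\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algpseudocode}
\newcommand{\bx}{\bm{x}}\newcommand{\bs}{\bm{s}}\newcommand{\bz}{\bm{z}}
\newcommand{\bu}{\bm{u}}\newcommand{\bv}{\bm{v}}\newcommand{\bw}{\bm{w}}
\newcommand{\be}{\bm{e}}\newcommand{\bg}{\bm{g}}\newcommand{\bn}{\bm{\eta}}
\newcommand{\bA}{\bm{A}}\newcommand{\bE}{\bm{E}}\newcommand{\bG}{\bm{G}}
\newcommand{\bI}{\bm{I}}\newcommand{\bL}{\bm{L}}\newcommand{\bP}{\bm{P}}
\newcommand{\bR}{\bm{R}}\newcommand{\bW}{\bm{W}}\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}\newcommand{\bD}{\bm{\Delta}}
\newcommand{\cH}{\mathcal{H}}\newcommand{\cC}{\mathcal{C}}\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}\newcommand{\cO}{\mathcal{O}}
\def\C{\mathbb{C}}\def\E{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\allowdisplaybreaks

\begin{document}
\title{Structured Resolvent Shrinkage for Spectrally Sparse Signal Recovery under Noise and Adversarial Outliers}
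\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A signal of length $n$, made of $r$ possibly damped sinusoids, is observed in random noise of level $\sigma$. An adversary who sees the data then overwrites a fraction $\alpha$ of the samples. We give an algorithm, Structured Resolvent Shrinkage (SRS), that tolerates the optimal order $\alpha\lesssim1/(\mu r)$, where $\mu$ is the incoherence of the signal's Hankel matrix. It converges linearly from zero to the root mean squared error $\cO\big(\sigma\sqrt{\mu r}\,(\sqrt{\log(n)/n}+\alpha\sqrt{\log(1/\alpha)})\big)$, and it also obeys an entrywise bound. Nothing is assumed about the condition number or the signal-to-noise ratio. For bounded $\mu$, this error is minimax optimal when $\alpha\le r^{-1-\epsilon}$, and is always within a factor $\cO(\sqrt{\log 2r})$ of optimal. An iteration takes $\cO(n\log^3n)$ flops and $\cO(n)$ memory, whatever the rank. Without noise the cost drops to $\cO(\min\{r,\log n\}\,n\log n)$. These results improve the recovery theorem for Accelerated Structured Alternating Projections in tolerance, time and memory, and extend it to noisy data.
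\end{abstract}

\section{Introduction}

This paper concerns the recovery of a spectrally sparse signal from fully observed samples that contain both noise and outliers. With $\imath$ the imaginary unit, the signal $\bx\in\C^n$ has entries
\[
x_t=\sum_{j=1}^r a_je^{(2\pi\imath f_j-d_j)t},\qquad 0\le t<n,
\]
with unknown amplitudes $a_j$, frequencies $f_j$ and damping factors $d_j$. We observe
\[
\bz=\bx+\bs+\bn,
\]
where $\bs$ is sparse and $\bn$ is dense noise. Nuclear magnetic resonance spectroscopy is a standard application, and outlier removal of this kind is also used in dynamical sampling \cite{dyn}.

Convex programs for removing outliers were analyzed under random outlier models in \cite{emac,demix}. Faster non-convex methods allow arbitrary outlier locations. Their guarantees involve the incoherence $\mu$, a shape constant $c_s\approx2$ and the condition number $\kappa$ of the Hankel matrix of $\bx$. SAP \cite{sap} tolerates a fraction $\alpha\lesssim1/(\mu c_sr)$ of outliers, but needs a truncated SVD at each step. Cai, Cai, Wang and Yin \cite{asap} lowered the cost with Accelerated Structured Alternating Projections (ASAP). Their main theorem gives linear convergence for $\bn=\bm0$ and $\alpha\lesssim1/(\mu c_sr\kappa)^2$. They asked for a better tolerance, and for a theory of the strong denoising they observed in the presence of outliers. The later methods HSGD \cite{hsgd} and HSNLD \cite{hsnld} also handle missing data, but their tolerances still depend on $\kappa$. Table~\ref{tab} lists these guarantees.

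Sharp noise bounds are known when there are no outliers. The mean squared error $\cO(\sigma^2r\log(n)/n)$ is attained for undamped, separated frequencies in \cite{tbr}. Ostrovskii \cite{ostr} attains it up to a factor $\log^2(er)\log(en/r)$ with no incoherence assumption. Both use convex programming. Noise and outliers are treated together for unstructured robust PCA in \cite{cfmy}, where the noise entries are independent and the outliers are random. Here each noise variable fills an anti-diagonal, and the outliers may depend on the noise. We know of no earlier method with a minimax guarantee in this setting. (For exactly noiseless data, one can also run Prony's method on short blocks and take a majority vote, but this does not average out noise.)

\begin{table}[t]
\caption{Noiseless guarantees, up to constants. The last column is the total flop count for accuracy $\varepsilon$, divided by $\log(1/\varepsilon)$. The first four rows follow \cite{asap,hsnld} and include the conditions for initialization.}
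\label{tab}\centering
\begin{tabular}{|c|c|c|c|}\hline
&Tolerance&Memory&Flops\\\hline
SAP \cite{sap}&$1/(\mu c_sr)$&$rn$&$r^2n\log n$\\
ASAP \cite{asap}&$1/(\mu c_sr\kappa)^2$&$rn$&$r^2n+rn\log n$\\
HSGD \cite{hsgd}&$1/(\mu c_s\max\{(r\kappa)^{3/2},r\kappa^2\})$&$rn$&$\kappa(r^2n+rn\log n)$\\
HSNLD \cite{hsnld}&$1/(\mu c_s\max\{r^{3/2}\kappa,r\kappa^2\})$&$rn$&$r^2n+rn\log n$\\\hline
SRS (Theorem~\ref{thm:exact})&$1/(\mu c_sr)$&$n$&$\min\{r,\log n\}\,n\log n$\\\hline
\end{tabular}
\end{table}

We keep the alternating structure of ASAP and replace its rank $r$ projection by a rational shrinkage of the singular values. We call the result Structured Resolvent Shrinkage (SRS), and prove three theorems.
\begin{enumerate}
\item Without noise, SRS converges linearly for $\alpha\le1/(40\mu c_sr)$, within a factor $20$ of the identifiability limit. Its time and memory bounds are at most those of all the methods in Table~\ref{tab}, and stay nearly linear in $n$ for every rank.
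\item With noise, SRS keeps this order of tolerance and a nearly linear cost. It satisfies $\ell_2$ and entrywise error bounds on the whole observation window, for outliers chosen after the noise.
\item Lower bounds show that these errors are optimal over a wide range of parameters.
\end{enumerate}

Several ingredients come from earlier work. The simplest of our filters, with a decreasing parameter, is familiar from iteratively reweighted least squares \cite{mf,kv}. Filters with poles at roots of unity arise in contour integral eigensolvers \cite{ss}, and a smooth spectral cutoff was recently used for matrix completion in \cite{smooth}. Superfast Toeplitz solvers were applied to line spectra in \cite{hfr}. Entrywise analysis by power series follows \cite{altproj,asap}, and Lemma~\ref{lem:fixed} is a Hankel analogue of a moment bound in \cite{jn}. The two main steps of our analysis are a perturbation bound that needs no spectral gap (Lemma~\ref{lem:pert}) and a bound on powers of a random Hankel matrix that holds simultaneously for all Hankel perturbations (Lemma~\ref{lem:uniform}).

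\subsection{Formulation and Assumptions}

Indices start at $0$. Let $n_1=\lceil n/2\rceil$, $n_2=n+1-n_1$ and $c_s=n/n_1$. The Hankel map $\cH:\C^n\to\C^{n_1\times n_2}$ is given by $[\cH(\bv)]_{i,j}=v_{i+j}$. The matrix $\bL=\cH(\bx)$ has rank at most $r$, where $r\ge1$. The first assumption is the incoherence condition of \cite{asap}.

\smallskip\noindent\textbf{A1.} \textit{The signal is deterministic, and for some $\mu\ge1$ the compact SVD $\bL=\bm U\bm\Sigma\bm V^*$ satisfies}
\[
\|\bm U\|_{2,\infty}^2\le\nu,\qquad\|\bm V\|_{2,\infty}^2\le\nu,\qquad\text{\textit{where} }\nu:=\mu c_sr/n.
\]

\noindent\textbf{A2.} \textit{The vector $\bs$ has at most $m=\alpha n$ non-zero entries, where $m\ge1$ is an integer. Their locations and values may depend on $\bx$ and $\bn$ in any way.}

\smallskip\noindent\textbf{A3.} \textit{The noise is $\eta_t=h_t(\bg_t)$, where the $\bg_t$ are independent standard normal vectors in $\mathbb R^2$, each $h_t:\mathbb R^2\to\C$ is $\sigma$-Lipschitz for some $\sigma>0$, and $\E\eta_t=0$.}

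\smallskip
Assumption A3 covers real or complex Gaussian noise and uniform noise, and the distribution may vary with $t$. Note that $\nu\ge1/n$ and $m\nu=\alpha\mu c_sr$. All our theorems assume $m\nu\le1/40$, so $n\ge40$.

\subsection{Notations and Paper Organization}

For a matrix, $\|\cdot\|_2$ is the spectral norm, $\|\cdot\|_{2,\infty}$ the largest $\ell_2$ norm of a row, and $\|\cdot\|_\infty$ the largest modulus of an entry. For a vector, $\bv_S$ is its restriction to an index set $S$, and
\[
\|\bv\|_{(m)}:=\max_{|S|\le m}\|\bv_S\|_2\le\min\{\|\bv\|_2,\sqrt m\|\bv\|_\infty\}.
\]
The standard basis vectors are $\be_i$, and logarithms are natural. Costs are counted in exact arithmetic.

Section~\ref{sec:alg} describes the algorithm and states the theorems. Section~\ref{sec:proofs} proves them, and Section~\ref{sec:end} lists what remains open.

\section{Algorithms}\label{sec:alg}

\subsection{Main Algorithm}

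SRS is summarized in Algorithm~\ref{alg}. It uses three operators.

\begin{algorithm}[t]
\caption{\textbf{S}tructured \textbf{R}esolvent \textbf{S}hrinkage}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} data $\bz$; outlier bound $m$; filter order $q$; noise floor $\lambda_\star\ge0$; iteration count $K$.
\State $\bx_0=\bm0$, \quad$\lambda_0=4\sqrt m\,(\|\bz-\cT_m\bz\|_2+\lambda_\star)$ \quad(return $\bm 0$ if $\lambda_0=0$)
\For{$k=0,\dots,K-1$}
\State $\bs_{k+1}=\cT_m(\bz-\bx_k)$
\State $\bx_{k+1}=\cC\,\cS_{\lambda_k}\cH(\bz-\bs_{k+1})$
\State $\lambda_{k+1}=\max\{0.9\lambda_k,\lambda_\star\}$
\EndFor
\State \textbf{Output:} $\bx_K$
\end{algorithmic}
\end{algorithm}

The operator $\cT_m$ keeps $m$ entries of largest modulus and sets the others to zero, as in \cite{hsgd,hsnld}.

The operator $\cS_\lambda$ keeps the singular vectors of a matrix and replaces each singular value $t$ by $\lambda\phi(t/\lambda)$, where, for an integer $q\ge1$,
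\[
\phi(t)=\frac{t^{2q+1}}{1+t^2+\dots+t^{2q}},\qquad\psi(t):=t-\phi(t)=\frac{t-t^{2q+1}}{1-t^{2q+2}}.
\]
Singular values well below $\lambda$ are almost removed, and those well above $\lambda$ are almost unchanged. Computing residues in the variables $t$ and $t^2$ gives
\begin{equation}\label{eq:pf}
\psi(t)=\frac1{2q+2}\sum_{\substack{\omega^{2q+2}=1\\\omega\ne\pm1}}\frac{1-\omega^2}{t-\omega}
=\frac t{q+1}\sum_{\substack{\omega^{q+1}=1\\\omega\ne1}}\frac{1-\omega}{t^2-\omega}.
\end{equation}
The second form shows that no SVD is needed:
\begin{equation}\label{eq:solve}
\cS_\lambda(\bY)=\bY-\frac1{q+1}\sum_{\substack{\omega^{q+1}=1\\\omega\ne1}}(1-\omega)\,(\lambda^{-2}\bY\bY^*-\omega\bI)^{-1}\bY.
\end{equation}

The operator $\cC$ reads a signal from the first and last columns of a matrix:
\[
[\cC\bm M]_t=\begin{cases}M_{t,0},&0\le t<n_1,\\M_{t-n_2+1,\,n_2-1},&n_1\le t<n.\end{cases}
\]
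Thus $\cC\cH$ is the identity, and
\begin{equation}\label{eq:C}
\|\cC\bm M\|_\infty\le\|\bm M\|_\infty,\qquad\|\cC\bm M\|_2\le\sqrt2\max_j\|\bm M\be_j\|_2.
\end{equation}
We use $\cC$ in place of anti-diagonal averaging for two reasons. Inequality \eqref{eq:C} controls the unweighted $\ell_2$ error, including at the ends of the window. Also, only two columns of \eqref{eq:solve} are needed, so an iteration amounts to $2q$ structured linear systems.

\subsection{Initialization}

SRS starts from zero and needs no spectral initialization. The level $\lambda_0$ is computed from the data, and Lemma~\ref{lem:init} bounds it independently of the outlier magnitudes. The algorithm is not given $r$, $\mu$ or $\kappa$. It needs the bound $m$ and, for noisy data, an upper bound $\sigma$ on the noise level.

\subsection{Recovery Guarantee}

The first theorem is the counterpart of Theorems~1 and~2 of \cite{asap}.

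\begin{theorem}[Exact Recovery]\label{thm:exact}
Suppose $\bn=\bm0$, and A1 and A2 hold with $\alpha\mu c_sr\le1/40$. With $q=1$ and $\lambda_\star=0$, Algorithm~\ref{alg} satisfies
\[
\|\bx-\bx_{k+1}\|_2\le2\,(0.9)^k\|\bx\|_2\qquad\text{for all }k\ge0.
\]
This remains true if each $\bx_{k+1}$ is computed with $\ell_2$ error at most $\lambda_k/(120\sqrt m)$. An iteration of that accuracy takes $\cO(\min\{r,\log n\}\,n\log n)$ flops and $\cO(n)$ memory.
\end{theorem}

The next theorem is the main result.

\begin{theorem}[Recovery under Noise and Outliers]\label{thm:noise}
There is an absolute constant $C$ with the following property. Suppose A1 and A3 hold and $\alpha\mu c_sr\le1/750$. Set
\[
\delta=\sqrt{\frac{\log n}n}+\alpha\sqrt{\log\frac1\alpha},\qquad q=\lceil\log n\rceil,\qquad\lambda_\star=C\sigma n\delta.
\]
With probability at least $1-n^{-3}$, simultaneously for all $\bs$ satisfying A2 and all $k\ge0$,
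\begin{equation}\label{eq:iter}
\|\bx-\bx_{k+1}\|_2\le10\sqrt\nu\,\lambda_k,\qquad\|\bx-\bx_{k+1}\|_\infty\le7\nu\lambda_k.
\end{equation}
On this event, all iterates after the first $\cO(\log(n+\|\bx\|_2/\sigma))$ satisfy
\begin{equation}\label{eq:final}
\frac{\|\bx-\bx_k\|_2}{\sqrt n}\le10C\sigma\sqrt{\mu c_sr}\;\delta,\qquad\|\bx-\bx_k\|_\infty\le7C\sigma\mu c_sr\,\delta.
\end{equation}
Each iteration takes $\cO(n\log^3n)$ flops and $\cO(n)$ memory.
\end{theorem}

\begin{theorem}[Lower Bounds]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $n$ be odd, let $r$ divide $n_1$, and let $\alpha c_sr\le1/750$. For every estimator $\widetilde\bx(\bz)$ there is an instance satisfying A1--A3 with $\mu=1$ on which, with probability at least $1/12$,
\[
\frac{\|\bx-\widetilde\bx\|_2}{\sqrt n}\ge c\,\sigma\sqrt r\left(\sqrt{\frac{\log(n/r)}n}+\alpha\sqrt{\log\frac1{\alpha r}}\right).
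\]
There is also such an instance on which, with probability at least $1/12$,
\[
\|\bx-\widetilde\bx\|_\infty\ge c\,\sigma r\left(\sqrt{\frac{\log(1+n/r^2)}n}+\alpha\sqrt{\log\frac1{\alpha r}}\right).
\]
\end{theorem}

\textbf{Remark 1:} Let $\mu$ be bounded. The $\ell_2$ bounds in Theorems~\ref{thm:noise} and~\ref{thm:lower} differ by at most a factor $\cO(\sqrt{\log2r})$. If $\alpha\le r^{-1-\epsilon}$ for a fixed $\epsilon>0$, then $r^{1+\epsilon}\le1/\alpha\le n$, and they agree up to a constant. This range contains the whole range $\alpha\lesssim(\mu c_sr\kappa)^{-2}$ of \cite{asap}. The entrywise bounds agree if also $r\le n^{1/2-\epsilon}$. Optimality is over the noise class A3: the factor $\sqrt{\log(1/(\alpha r))}$ in the lower bound uses a truncated Gaussian.

\textbf{Remark 2:} The constant $1/40$ in Theorem~\ref{thm:exact} cannot be raised to $1/2$ by any algorithm, as the Dirac comb \cite{ds} shows. Take $n_1=n_2=2rm$. The sum $\sum_{j=0}^{2r-1}e^{2\pi\imath jt/(2r)}$ has exactly $2m$ non-zero samples. It can therefore be written both as $\bx-\bx'$ and as $\bs'-\bs$, where $\bx,\bx'$ have $r$ frequencies each and $\bs,\bs'$ are $m$-sparse. Both signals have $\mu=\kappa=1$, so $\alpha\mu c_sr=1/2$, and yet $\bx+\bs=\bx'+\bs'$.

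\section{Proofs}\label{sec:proofs}

\subsection{Definitions and Auxiliary Lemmas}

For $\bm M\in\C^{n_1\times n_2}$ and the singular vectors in A1, put
\[
\widehat{\bm M}=\begin{bmatrix}\bm0&\bm M\\\bm M^*&\bm0\end{bmatrix},\qquad\bW=\begin{bmatrix}\bm U&\bm0\\\bm0&\bm V\end{bmatrix},
\]
and write $\widehat\cH(\bv)$ for the augmentation of $\cH(\bv)$. Then $\|\widehat{\bm M}\|_2=\|\bm M\|_2$. The matrix $\bW$ has orthonormal columns, $\|\bW\|_{2,\infty}\le\sqrt\nu$, and $\widehat\bL=\bW\bW^*\widehat\bL=\widehat\bL\bW\bW^*$. Since $\phi$ is odd, the augmentation of $\cS_\lambda(\bm M)$ is $\lambda\phi(\widehat{\bm M}/\lambda)$. Every row and column of $\widehat\cH(\bv)$ has $\ell_1$ norm at most $\|\bv\|_1$. Hence, for any $\bX$ with $n+1$ rows,
\begin{equation}\label{eq:l1}
\|\cH(\bv)\|_2\le\|\bv\|_1,\qquad\|\widehat\cH(\bv)\bX\|_{2,\infty}\le\|\bv\|_1\|\bX\|_{2,\infty}.
\end{equation}

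\begin{lemma}\label{lem:thr}
Let $\bs$ satisfy A2, let $\bu\in\C^n$, and put $\bv=\bs-\cT_m(\bs+\bu)$. Then $\|\bv\|_1\le3\sqrt m\|\bu\|_{(m)}$ and $\|\bv\|_2\le\sqrt5\|\bu\|_{(m)}$.
\end{lemma}
\begin{proof}
Let $S$ be the $m$ selected indices, and let $\Omega$ be a set of size $m$ containing the support of $\bs$. Then $\bv$ equals $-\bu$ on $S$, equals $\bs$ on $\Omega\setminus S$, and vanishes elsewhere. Since $|\Omega\setminus S|=|S\setminus\Omega|$, the choice of $S$ gives
\[
\|(\bs+\bu)_{\Omega\setminus S}\|_2\le\|(\bs+\bu)_{S\setminus\Omega}\|_2=\|\bu_{S\setminus\Omega}\|_2.
\]
So $\|\bv_S\|_2\le\|\bu\|_{(m)}$ and $\|\bv_{\Omega\setminus S}\|_2\le2\|\bu\|_{(m)}$. Each piece has at most $m$ entries, and both claims follow.
\end{proof}

\begin{lemma}\label{lem:init}
Under A1 and A2 with $2m\nu<1$, we have $\|\bz-\cT_m\bz\|_2\le\|\bx\|_2+\|\bn\|_2$ and
\[
\|\bx\|_{(m)}\le\frac{\sqrt{m\nu}}{1-\sqrt{2m\nu}}\,\big(\|\bz-\cT_m\bz\|_2+\|\bn\|_2\big).
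\]
\end{lemma}
\begin{proof}
The first claim follows from $\|\bz-\cT_m\bz\|_2\le\|\bz-\bs\|_2$. Next, $L_{i,j}=\be_i^T\bm U\bm U^*\bL\be_j$ and $\|\bL\be_j\|_2\le\|\bx\|_2$, so $\|\bx\|_\infty\le\sqrt\nu\|\bx\|_2$. Outside a set of at most $2m$ indices, $\bx$ agrees with $\bz-\cT_m\bz-\bn$. Therefore
\[
\|\bx\|_2\le\|\bz-\cT_m\bz\|_2+\|\bn\|_2+\sqrt{2m\nu}\|\bx\|_2.
\]
Rearrange and use $\|\bx\|_{(m)}\le\sqrt{m\nu}\|\bx\|_2$.
\end{proof}

\begin{lemma}\label{lem:cost}
For $\bm y\in\C^n$ and $\lambda>0$, the vector $\cC\cS_\lambda\cH(\bm y)$ can be computed in $\cO(qn\log^2n)$ flops and $\cO(n)$ memory.
\end{lemma}
\begin{proof}
Let $\bm Z$ be the lower shift matrix. We use the solver of Morf and of Bitmead and Anderson \cite{morf,ba}; see \cite[Ch.~5]{pan}. It applies to an $N\times N$ matrix $\bA$ whose leading principal submatrices are all invertible, when $\bA-\bm Z\bA\bm Z^T$ is given as a sum of $\cO(1)$ rank one matrices. It solves a system with matrix $\bA$ in $\cO(N\log^2N)$ flops and $\cO(N)$ memory.

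Let $\bY=\cH(\bm y)$, and let $\bA=\lambda^{-2}\bY\bY^*-\omega\bI$ be a matrix in \eqref{eq:solve}. Its leading principal submatrices are invertible, because $\bY\bY^*\succeq0$ and $\omega\notin[0,\infty)$. For $i,j\ge1$,
\[
A_{i,j}-A_{i-1,j-1}=\lambda^{-2}\big(y_{i+n_2-1}\overline{y_{j+n_2-1}}-y_{i-1}\overline{y_{j-1}}\big).
\]
The first row and column of $\bA$ are computed by FFT and contribute two more rank one terms. So the solver applies, and we solve the $2q$ systems one after another.
\end{proof}

\subsection{Perturbation Analysis}

The singular values of $\bL$ do not appear in the following lemma. This is why $\kappa$ is absent from our results.

\begin{lemma}\label{lem:pert}
Assume A1. Let $\bE=\cH(\bw)$ and $\lambda>0$ satisfy
\begin{equation}\label{eq:hyp}
\|\bE\|_2\le\lambda/4,\qquad\|\widehat\bE^a\bW\|_{2,\infty}\le(\lambda/4)^a\sqrt\nu\quad\text{for all integers }a\ge0.
\end{equation}
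Let $\beta=2$ if $q=1$, and $\beta=6$ otherwise. Then $\bD:=\cS_\lambda(\bL+\bE)-\bL-\cS_\lambda(\bE)$ obeys
\begin{equation}\label{eq:Delta}
\|\bD\|_\infty\le\beta\nu\lambda,\qquad\max_j\|\bD\be_j\|_2\le\beta\sqrt\nu\lambda.
\end{equation}
Moreover, $\cC\cS_\lambda\cH(\bx+\bw)-\bx=\bm d'+\bm d''$, where
\begin{equation}\label{eq:split}
\|\bm d'\|_\infty\le\beta\nu\lambda,\qquad\|\bm d'\|_2\le\beta\sqrt{2\nu}\,\lambda,\qquad\|\bm d''\|_2\le\sqrt2\cdot16^{-q}\|\bw\|_2.
\end{equation}
\end{lemma}
\begin{proof}
By scaling, assume $\lambda=1$. Fix a non-real $\omega$ with $|\omega|=1$, write $b=\operatorname{Im}\omega$, and put
\[
\bR=(\widehat\bE-\omega\bI)^{-1},\qquad\bR'=(\widehat\bL+\widehat\bE-\omega\bI)^{-1}.
\]
Two applications of the resolvent identity give
\[
\bR-\bR'=\bR\bm K\bR,\qquad\bm K:=\widehat\bL-\widehat\bL\bR'\widehat\bL=\bW\bW^*\bm K\bW\bW^*.
\]
For real $t$, the number $1/(t-\omega)$ lies on the circle with center $\imath/(2b)$ and radius $1/(2|b|)$. By the spectral theorem, $\bR$ and $\bR'$ are both within $1/(2|b|)$ of $\imath\bI/(2b)$, so $\|\bR-\bR'\|_2\le1/|b|$. Since $\bm K=\bR^{-1}(\bR-\bR')\bR^{-1}$,
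\[
\|\bm K\|_2\le\|\widehat\bE-\omega\bI\|_2^2/|b|\le\theta/|b|,
\]
where we may take $\theta=25/16$ in general and $\theta=17/16$ for $\omega=\pm\imath$.

By \eqref{eq:hyp} and the series $\bR=-\sum_{a\ge0}\omega^{-a-1}\widehat\bE^a$, we have $\|\bR\|_2\le\frac43$ and $\|\bR\bW\|_{2,\infty}\le\frac43\sqrt\nu$. The same holds for $\bR^*$, which is the resolvent at $\overline\omega$. Hence
\begin{equation}\label{eq:res}
\|\bR-\bR'\|_\infty\le\frac{16\theta\nu}{9|b|},\qquad\max_j\|(\bR-\bR')\be_j\|_2\le\frac{16\theta\sqrt\nu}{9|b|}.
\end{equation}

Now $\widehat\bD=\psi(\widehat\bE)-\psi(\widehat\bL+\widehat\bE)$. By the first form in \eqref{eq:pf}, this is a sum of $2q$ differences $\bR-\bR'$, with coefficients of modulus $|1-\omega^2|/(2q+2)=|b|/(q+1)$. The factor $|b|$ cancels against \eqref{eq:res}. So \eqref{eq:Delta} holds with the constant $\frac{2q}{q+1}\cdot\frac{16\theta}9$. This is $17/9$ for $q=1$ and is always less than $50/9$.

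Finally, set $\bm d'=\cC\bD$ and $\bm d''=\cC\cS_1(\bE)$. We have $\cS_1(\bE)=\varrho(\bE\bE^*)\bE$, where $\varrho(u)=u^q/(1+u+\dots+u^q)\in[0,u^q]$ for $u\ge0$. Thus $\|\cS_1(\bE)\be_j\|_2\le16^{-q}\|\bw\|_2$, and \eqref{eq:split} follows from \eqref{eq:C}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
If $\lambda_0=0$, then $\bx=\bm0$ by Lemma~\ref{lem:init}. Otherwise put $\zeta_k=\lambda_k/(12\sqrt m)$, so the permitted computational error is $\zeta_k/10$. We show by induction that $\|\bx-\bx_k\|_{(m)}\le\zeta_k$.

\textbf{Base Case:} We have $\zeta_0=\|\bz-\cT_m\bz\|_2/3$. For $m\nu\le1/40$ the factor in Lemma~\ref{lem:init} is below $1/3$. Hence $\|\bx\|_{(m)}\le\zeta_0\le\|\bx\|_2/3$.

\textbf{Induction Step:} Let $\bw=\bs-\bs_{k+1}$, so that $\bz-\bs_{k+1}=\bx+\bw$. Lemma~\ref{lem:thr} gives $\|\bw\|_1\le\lambda_k/4$ and $\|\bw\|_2\le\sqrt5\zeta_k$. By \eqref{eq:l1}, condition \eqref{eq:hyp} holds. Then \eqref{eq:split} with $\beta=2$ yields
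\begin{align*}
\|\bx-\bx_{k+1}\|_{(m)}&\le\Big(24m\nu+\tfrac{\sqrt{10}}{16}+\tfrac1{10}\Big)\zeta_k\le0.9\zeta_k=\zeta_{k+1},\\
\|\bx-\bx_{k+1}\|_2&\le\Big(24\sqrt{2m\nu}+\tfrac{\sqrt{10}}{16}+\tfrac1{10}\Big)\zeta_k\le6\zeta_k\le2(0.9)^k\|\bx\|_2.
\end{align*}

\textbf{Cost:} Let $\bE=\cH(\bw)$, $\bY=\bL+\bE$ and $\bA=\bI+\lambda_k^{-2}\bY\bY^*$. We must solve $\bA\bu=\bY\be_j$ for two values of $j$. Since $\bA\succeq\bI$, a residual of norm at most $\zeta_k/20$ in each system suffices. By \eqref{eq:solve} and \eqref{eq:Delta},
\[
\bu=(\bI+\lambda_k^{-2}\bE\bE^*)^{-1}\bE\be_j-\bD\be_j,\qquad\|\bu\|_2\le(\sqrt5+24\sqrt{m\nu})\zeta_k\le7\zeta_k.
\]
We apply the conjugate residual method \cite[Ch.~6]{saad}, started at zero. After $\ell$ steps its residual is the minimum of $\|p(\bA)\bA\bu\|_2$ over polynomials $p$ of degree at most $\ell$ with $p(0)=1$. It stores $\cO(1)$ vectors and uses one product with $\bA$ per step, which costs $\cO(n\log n)$ flops by FFT.

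By Weyl's inequality, at most $r$ eigenvalues of $\bA$ exceed $17/16$. Call them $\theta_i$, and take $p(t)=(1-t)^2\prod_i(1-t/\theta_i)$. This polynomial vanishes at each $\theta_i$ and has modulus at most $1/256$ on $[1,17/16]$. After $r+2$ steps the residual is therefore at most $\frac{17}{16}\cdot\frac7{256}\zeta_k<\zeta_k/20$. We stop as soon as the residual is small enough, and switch to Lemma~\ref{lem:cost} if this has not happened within $\lceil\log n\rceil$ steps. This gives the stated cost without knowledge of $r$.
\end{proof}

\subsection{Noise Analysis}

For dense noise, \eqref{eq:l1} is too weak to give \eqref{eq:hyp}. The remaining outliers also depend on the noise, so we need a bound that holds for all of them at once.

Throughout this subsection A3 holds, and $\Lambda=C_0\sigma\sqrt{n\log n}$ for a sufficiently large absolute constant $C_0\ge6$. The map from $\bg=(\bg_t)\in\mathbb R^{2n}$ to $\bn$ is $\sigma$-Lipschitz. Comparison with an independent copy of $\bg_t$ gives $\E|\eta_t|^2\le2\sigma^2$ and $|\eta_t|\le\sigma(\|\bg_t\|_2+\sqrt2)$. Thus $\E e^{|\eta_t|/\sigma}\le C_1$ for an absolute constant $C_1$.

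We use two forms of Gaussian concentration \cite{ledoux}. An $\ell$-Lipschitz function of $\bg$ exceeds its mean by more than $u\ell$ with probability at most $e^{-u^2/2}$. If a closed set has Gaussian measure at least $1/2$, then $\bg$ is farther than $u$ from it with probability at most $e^{-u^2/2}$.

\begin{lemma}\label{lem:basic}
With probability at least $1-2n^{-4}$,
\begin{equation}\label{eq:basic}
\|\cH(\bn)\|_2\le\Lambda,\qquad\|\bn\|_{(m)}\le5\sigma\sqrt{m\log(e/\alpha)}.
\end{equation}
\end{lemma}
\begin{proof}
The matrix $\cH(\bn)$ is a submatrix of $[\eta_{(i+j)\bmod n}]$, an $n\times n$ circulant with permuted columns. So its norm is at most $\max_{0\le\xi<n}|\sum_t\eta_te^{2\pi\imath\xi t/n}|$, where $\xi$ ranges over integers. Each of these $n$ moduli is $\sigma\sqrt n$-Lipschitz with mean at most $\sigma\sqrt{2n}$. Take $u=\sqrt{10\log n}$ and a union bound.

For $|S|=m$, the function $\|\bn_S\|_2$ is $\sigma$-Lipschitz with mean at most $\sigma\sqrt{2m}$. There are at most $(e/\alpha)^m$ such sets. Take $u=\sqrt{10m\log(e/\alpha)}$, and note that $m\log(e/\alpha)\ge\log n$.
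\end{proof}

Define
\[
\bG=\widehat\cH(\bn)/\Lambda,\qquad\bm B_t=\begin{bmatrix}\bm0&\cH(\be_t)\\\bm0&\bm0\end{bmatrix},\qquad\text{so that}\quad\widehat\cH(\bv)=\sum_t\big(v_t\bm B_t+\overline{v_t}\bm B_t^T\big).
\]
The $2n+1$ matrices $\bG$, $\bm B_t$ and $\bm B_t^T$ are called \emph{letters}, and a formal product of $a$ letters is a \emph{word} of length $a$. Each $\bm B_t$ is a $0$--$1$ matrix with at most one $1$ in each row and column. We first bound a single word.

\begin{lemma}\label{lem:fixed}
Fix a word $\bP$ of length at most $\log n$, an index $i$, and a deterministic matrix $\bX$ with $n+1$ rows. Then $\|\be_i^T\bP\bX\|_2\le\|\bX\|_{2,\infty}$ with probability at least $1-n^{-4}$.
\end{lemma}
\begin{proof}
We may assume $\|\bX\|_{2,\infty}=1$. Let $b$ be the number of occurrences of $\bG$ in $\bP$. If $b=0$, then $\be_i^T\bP\bX$ is zero or a row of $\bX$, and we are done. Otherwise put $p=\lceil(\log n)/b\rceil$ and $M=2pb$, so that $2\log n\le M\le4\log n$.

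Expand each $\bG$ in the matrices $\bm B_t$ and $\bm B_t^T$. Then $\Lambda^b\be_i^T\bP\bX$ is a sum over $(t_1,\dots,t_b)$ and $2^b$ conjugation patterns. Each term is a product of $b$ factors $\eta_{t_l}$ or $\overline{\eta_{t_l}}$, times a deterministic vector that is zero or a row of $\bX$. So $\Lambda^M\|\be_i^T\bP\bX\|_2^{2p}$ is a similar sum over $(t_1,\dots,t_M)$ and $2^M$ patterns, with scalar coefficients of modulus at most $1$. A term has mean zero if some index occurs exactly once. Hence
\[
\E\|\be_i^T\bP\bX\|_2^{2p}\le(2/\Lambda)^MS_M,
\]
where $S_M$ is the sum of $\E|\eta_{t_1}\cdots\eta_{t_M}|$ over the tuples in which no index occurs exactly once.

The number $S_M/M!$ is the coefficient of $u^M$ in
\[
\prod_{t=0}^{n-1}\Big(1+\sum_{j\ge2}\frac{u^j\,\E|\eta_t|^j}{j!}\Big).
\]
All coefficients are non-negative, and for $0<u\le1/\sigma$ each factor is at most $1+C_1u^2\sigma^2$. Taking $u=\sqrt{M/(4n\sigma^2)}$ gives
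\[
S_M\le M^Mu^{-M}e^{C_1M/4}=\big(4e^{C_1/2}Mn\sigma^2\big)^{M/2}.
\]
For large $C_0$ it follows that
\[
\E\|\be_i^T\bP\bX\|_2^{2p}\le\big(64e^{C_1/2}/C_0^2\big)^{M/2}\le e^{-2M}\le n^{-4}.
\]
Markov's inequality finishes the proof.
\end{proof}

There are $(2n+1)^a$ words of length $a$, too many for a union bound with Lemma~\ref{lem:fixed}. We lower the failure probability by comparing the noise with a nearby noise vector that is typical for the given word.

\begin{lemma}\label{lem:uniform}
Assume A1. With probability at least $1-n^{-3}$, the bounds \eqref{eq:basic} hold and
\[
\big\|\widehat\cH(\bn+\bv)^a\,\bW\big\|_{2,\infty}\le(2\Lambda+4\|\bv\|_1)^a\sqrt\nu\qquad\text{for all }\bv\in\C^n\text{ and all integers }a\ge0.
\]
\end{lemma}
\begin{proof}
The matrix $\widehat\cH(\bn+\bv)$ is a combination of letters whose coefficients have total modulus $\Lambda+2\|\bv\|_1$. By expanding its powers, it suffices to show that
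\begin{equation}\label{eq:word}
\|\be_i^T\bP\bW\|_2\le2^a\sqrt\nu\qquad\text{for all $i$ and all words $\bP$ of length $a\ge1$.}
\end{equation}
Under \eqref{eq:basic}, every letter has spectral norm at most $1$. This proves \eqref{eq:word} for $a>\log n$, since then $2^a\sqrt\nu\ge1$. It remains to treat $a\le\log n$.

\textbf{Part 1: a convolution bound.} For an integer $0\le\xi<n$, let $\bm F_\xi\in\C^{(n+1)\times2}$ be block diagonal, with the two column blocks $n^{-1/2}(e^{2\pi\imath\xi j/n})_{0\le j<n_1}$ and $n^{-1/2}(e^{2\pi\imath\xi j/n})_{0\le j<n_2}$. Then $\|\bm F_\xi\|_{2,\infty}=n^{-1/2}$. Let $\bu\in\C^{n+1}$ have blocks $\bu'$ and $\bu''$, and let $\bm y\in\C^n$. The two blocks of $\bu^T\widehat\cH(\bm y)$ have entries $\sum_ju''_j\overline{y_{l+j}}$ and $\sum_ju'_jy_{l+j}$. These are subvectors of cyclic correlations of length $n$. Parseval's identity, applied to each block, gives
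\begin{equation}\label{eq:conv}
\|\bu^T\widehat\cH(\bm y)\|_2\le\sqrt{2n}\,\max_\xi\|\bu^T\bm F_\xi\|_2\,\|\bm y\|_2.
\end{equation}

\textbf{Part 2: one word.} Fix $i$ and $\bP=\bA_1\cdots\bA_a$. Let $\bP_l=\bA_1\cdots\bA_l$, with $\bP_0=\bI$, and regard these matrices as functions of the Gaussian vector. Let $\mathcal A$ be the set of $\bg'\in\mathbb R^{2n}$ such that
\[
\|\be_i^T\bP_l(\bg')\bX\|_2\le\|\bX\|_{2,\infty}\quad\text{for all }0\le l\le a\text{ and }\bX\in\{\bW,\bm F_0,\dots,\bm F_{n-1}\}.
\]
This set is closed. By Lemma~\ref{lem:fixed}, its measure is at least $1-a(n+1)n^{-4}\ge1/2$. So, except with probability $n^{-8a}$, there is $\bg'\in\mathcal A$ with $\|\bg-\bg'\|_2\le4\sqrt{a\log n}$. Its noise vector $\bn'$ satisfies $\|\bn-\bn'\|_2\le4\sigma\sqrt{a\log n}$.

Suppose that such a $\bg'$ exists and that \eqref{eq:basic} holds at $\bg$. We telescope, evaluating the prefixes at $\bg'$ and the suffixes at $\bg$:
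\[
\bP(\bg)-\bP(\bg')=\frac1\Lambda\sum_{l:\,\bA_l=\bG}\bP_{l-1}(\bg')\,\widehat\cH(\bn-\bn')\,\bA_{l+1}(\bg)\cdots\bA_a(\bg).
\]
Each suffix has spectral norm at most $1$. Each prefix satisfies $\|\be_i^T\bP_{l-1}(\bg')\bm F_\xi\|_2\le n^{-1/2}$ for all $\xi$. By \eqref{eq:conv} and $\nu\ge1/n$,
\[
\|\be_i^T\bP(\bg)\bW\|_2\le\sqrt\nu+\frac{\sqrt2\,a\|\bn-\bn'\|_2}\Lambda\le\sqrt\nu+\frac{4\sqrt2\,a^{3/2}}{C_0\sqrt n}\le(1+a^{3/2})\sqrt\nu\le2^a\sqrt\nu.
\]

\textbf{Part 3: all words.} For length $a$ there are $(n+1)(2n+1)^a\le n^{4a}$ pairs $(i,\bP)$. The total failure probability, including that of Lemma~\ref{lem:basic}, is at most $2n^{-4}+\sum_{a\ge1}n^{-4a}\le n^{-3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
We work on the event of Lemma~\ref{lem:uniform}, which does not involve $\bs$. By \eqref{eq:basic}, a large enough $C$ ensures
\begin{equation}\label{eq:floor}
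\lambda_\star\ge16\Lambda+96\sqrt m\,\|\bn\|_{(m)}.
\end{equation}
We show by induction that $\|\bx-\bx_k\|_{(m)}\le\lambda_k/(96\sqrt m)$, and obtain \eqref{eq:iter} along the way.

\textbf{Base Case:} By \eqref{eq:C}, $\|\bn\|_2\le\sqrt2\Lambda\le\lambda_\star$. For $m\nu\le1/750$ the factor in Lemma~\ref{lem:init} is below $1/24$. Hence $\|\bx\|_{(m)}\le\lambda_0/(96\sqrt m)$.

\textbf{Induction Step:} Put $\bv=\bs-\bs_{k+1}$ and $\bw=\bn+\bv$, so that $\bz-\bs_{k+1}=\bx+\bw$. Apply Lemma~\ref{lem:thr} with $\bu=\bx-\bx_k+\bn$. Together with \eqref{eq:floor} and $\lambda_k\ge\lambda_\star$, it gives
\[
2\Lambda+4\|\bv\|_1\le2\Lambda+12\sqrt m\|\bn\|_{(m)}+12\sqrt m\|\bx-\bx_k\|_{(m)}\le\frac{\lambda_\star}8+\frac{\lambda_k}8\le\frac{\lambda_k}4.
\]
Also $\|\cH(\bw)\|_2\le\Lambda+\|\bv\|_1\le\lambda_k/4$. By Lemma~\ref{lem:uniform}, condition \eqref{eq:hyp} holds, so \eqref{eq:split} applies with $\beta=6$. By \eqref{eq:C}, $\|\bw\|_2\le\sqrt2\lambda_k/4$. Since $16^{-q}\le1/n\le\nu$, we get $\|\bm d''\|_2\le\nu\lambda_k$. As $\nu\le1$ and $6\sqrt2+1<10$, both bounds in \eqref{eq:iter} follow. The entrywise bound closes the induction:
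\[
\sqrt m\,\|\bx-\bx_{k+1}\|_{(m)}\le7m\nu\lambda_k\le\frac7{750}\lambda_k\le\frac{0.9\lambda_k}{96}\le\frac{\lambda_{k+1}}{96}.
\]

\textbf{Cost:} Lemma~\ref{lem:init} gives $\lambda_0\le4\sqrt m(\|\bx\|_2+2\lambda_\star)$. Since $\lambda_\star\ge4\sigma\sqrt n$, we have $\lambda_0/\lambda_\star\le8\sqrt n+\|\bx\|_2/\sigma$. Thus $\lambda_k=\lambda_\star$ after the stated number of iterations, and \eqref{eq:iter} becomes \eqref{eq:final}. Lemma~\ref{lem:cost} gives the cost of an iteration.
\end{proof}

\subsection{Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use signals $x_t=\sum_{j=0}^{n_1-1}a_je^{2\pi\imath jt/n_1}$, where $\bm a$ is real and has at most $r$ non-zero entries. The column and row spaces of $\cH(\bx)$ are spanned by at most $r$ orthogonal Fourier vectors. So A1 holds with $\mu=1$ and $\nu=r/n_1$. It suffices to prove each bound for its two summands separately. Below, $\gtrsim$ hides an absolute constant.

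\textbf{Part 1: the outlier terms.} Let $S$ be the set of multiples of $r$ in $\{0,\dots,n-1\}$. Then $n/r\le|S|\le2/\nu$. The indicator $\bm1_S$ is a signal of the above form, with frequencies $j/r$. Let $\Phi$ be the standard normal distribution function, put $p=m\nu/8$, and define $u$ by $\Phi(u)=1-p$. Let $Q$ be the standard normal law conditioned on $(-\infty,u]$. Its mean is $-\theta$, where
\[
\theta=\frac{\Phi'(u)}{1-p}\ge up\gtrsim\alpha r\sqrt{\log\frac1{\alpha r}}.
\]
The law $Q$ is the image of the standard normal law under $T(g)=\Phi^{-1}((1-p)\Phi(g))$. The function $J=\Phi'\circ\Phi^{-1}$ is concave with $J(0)=0$, so
\[
0\le T'(g)=\frac{(1-p)J(\Phi(g))}{J((1-p)\Phi(g))}\le1.
\]

Let $g_t$ be the first coordinate of $\bg_t$, and consider two instances. In the first, $\bx=-\sigma\theta\bm1_S$ and $\bs=\bm0$. The noise is $\sigma(T(g_t)+\theta)$ on $S$ and $\sigma g_t$ elsewhere, so A3 holds. In the second, $\bx=\bm0$ and $\eta_t=\sigma g_t$ everywhere. The adversary replaces each sample with $t\in S$ and $g_t>u$ by $\sigma$ times an independent draw from $Q$, provided there are at most $m$ such samples. Otherwise it does nothing.

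The expected number of such samples is $p|S|\le m/4$, so the proviso fails with probability at most $1/4$. Without the proviso, the two laws of $\bz$ would be equal. Their total variation distance is therefore at most $1/4$. On one of the two instances, the error of $\widetilde\bx$ is then at least half the distance between the signals, with probability at least $3/8$. This distance is $\sigma\theta$ in $\ell_\infty$ and at least $\sigma\theta\sqrt{n/r}$ in $\ell_2$, as required.

\textbf{Part 2: the noise terms.} These are standard bounds for sparse Gaussian means; see \cite{cct} for the entrywise one. We include the short arguments. Take $\bs=\bm0$ and $\eta_t=\sigma(g_{t,1}+\imath g_{t,2})$, where $\bg_t=(g_{t,1},g_{t,2})$. Reveal one extra sample, at $t=2n_1-1$. The data are then equivalent to independent observations $N(a_j,\tau^2)$, with $\tau^2=\sigma^2/(2n_1)$. Split the $n_1$ coordinates into $r$ blocks of size $B=n_1/r\ge750$. Independently in each block, set one uniformly chosen coordinate of $\bm a$ to $\rho\tau$ and the others to zero.

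For the entrywise bound, take $\rho^2=\log(1+B/r)$. The $\chi^2$ divergence of this mixture from the law under $\bm a=\bm0$ satisfies
\[
1+\chi^2=\big(1+(e^{\rho^2}-1)/B\big)^r\le e.
\]
So the Kullback--Leibler divergence $D$ is at most $1$. The two error probabilities of any test sum to at least $\frac12e^{-D}$ \cite[Lemma~2.6]{tsy}. The sample $x_0$ equals $r\rho\tau$ under the mixture and $0$ under $\bm a=\bm0$. Hence on some instance $|\widetilde x_0-x_0|\ge r\rho\tau/2$ with probability at least $1/(4e)>1/12$.

For the $\ell_2$ bound, take $\rho^2=\log(B/4)$. Let $\widetilde{\bm a}$ be the Fourier coefficients of the first $n_1$ entries of $\widetilde\bx$, so that $\|\widetilde\bx-\bx\|_2^2\ge n_1\|\widetilde{\bm a}-\bm a\|_2^2$. In each block, guess the non-zero coordinate by maximizing $\operatorname{Re}\widetilde a_j$. A wrong guess contributes at least $\rho^2\tau^2/2$ to $\|\widetilde{\bm a}-\bm a\|_2^2$.

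Fix a block, and let $\pi_j$ be the probability of guessing $j$ when this block of $\bm a$ is set to zero. By the Cauchy--Schwarz inequality, the guess is correct with probability at most
\[
\frac1B\sum_j\sqrt{e^{\rho^2}\pi_j}\le\sqrt{e^{\rho^2}/B}=\frac12.
\]
So at least $r/4$ guesses are wrong with probability at least $1/3$. On that event $\|\widetilde\bx-\bx\|_2^2\ge\sigma^2r\rho^2/16\gtrsim\sigma^2r\log(n/r)$. Some fixed $\bm a$ attains at least this average probability.
\end{proof}

\section{Conclusion}\label{sec:end}

Replacing the rank projection of ASAP by a rational filter gives the optimal order of outlier tolerance, with no dependence on the condition number and at a cost nearly linear in $n$ for every rank. For bounded incoherence and $\alpha\le r^{-1-\epsilon}$, the same algorithm attains the minimax $\ell_2$ error under noise and adversarial outliers.

Several questions remain. Our theorems concern SRS and do not settle the tolerance of the unmodified ASAP iteration. A factor of up to $\sqrt{\log2r}$ separates the $\ell_2$ bounds when $\alpha$ is close to $1/r$, and we have not shown that the dependence of the error on large $\mu$ is optimal. The costs assume exact arithmetic, and we have not studied floating point behavior or run experiments. Missing samples and multi-dimensional signals are natural next cases.

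\end{document}
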